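\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathrm{E}}
\newcommand{\bT}{\boldsymbol{\Theta}}
\newcommand{\hT}{\hat{\boldsymbol{\Theta}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bx}{\mathbf{x}}

\title{A Short Proof of Consistency for\\ Multilayer Tensor Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tensor recommender systems predict a large array of utilities from a few of its entries. For their multilayer factorization, Bi, Qu and Shen gave an exponential probability bound with a root-$N$ rate under the $L_2$-loss, and a companion bound for general losses. This article gives a short, self-contained proof. The excess $L_2$-loss is a polynomial in the factors, so each power of its relative fluctuation lies in a fixed finite-dimensional space. Cramer's rule bounds that power by its values at finitely many points, and one moment estimate finishes the argument. No covering numbers, peeling or chaining are used. The constants are explicit, and the squared error is of the order of the number of parameters divided by $N$, with no logarithm of $N$ or of the tensor dimensions. Applied to lower envelopes of the loss, the same estimate gives the bound for general losses, with faster rates.
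\end{abstract}

\section{Introduction}

A context-aware recommender system stores utilities in a tensor indexed by users, items and contexts, and most entries of this tensor are never observed. Bi, Qu and Shen \cite{BQS} predict them by a low-rank decomposition in which each factor is the sum of an individual effect and a subgroup effect. Their main statistical result, Theorem 4.1 of \cite{BQS}, concerns any approximate minimizer $\hT$ of a penalized least squares criterion. With $N$ observations and penalization coefficient $\lambda$, its root mean square distance $\rho$ from the true tensor $\bT_0$ satisfies
\begin{equation}\label{source}
P\{\rho(\hT,\bT_0)\ge\eta\}\le 7\exp(-cN\eta^2),\qquad \eta=\max(\varepsilon_N,\lambda^{1/2}),
\end{equation}
where $\varepsilon_N$ is of order $N^{-1/2}$. Their Theorem 4.2 extends \eqref{source} to other losses, with a rate that depends on smoothness.

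The difficulty is that the empirical loss must be controlled at all parameter values simultaneously, to an accuracy proportional to the excess risk at each value. In \cite{BQS} this is delegated to Shen's general theory of penalization \cite{Shen}, whose entropy-integral and sup-norm conditions are checked with the theorem of Birman and Solomjak \cite{BS} and an interpolation inequality.

Several other routes are available. One can ignore the factorization and treat the cells separately, but the resulting bound is uninformative unless cells are observed repeatedly. Discretizing the factors, as in \cite{JGH,CBWW}, gives the right parameter count at the price of a logarithmic factor. Covering numbers of low-rank tensors are bounded through real algebraic geometry in \cite{ZK}. Most recently, Zhou and Zhu \cite{ZZ} construct small nets of unit-norm low-rank tensors and obtain rates without logarithms for Bernoulli and Poisson data.

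In this paper, we replace the covering of the parameter space by a count of monomials. We divide the fluctuation of the empirical loss by the excess risk and raise the ratio to a power of order $N\eta^2$. The result lies in a nonrandom linear space whose dimension is at most a binomial coefficient. The expected supremum is then at most this dimension times the largest moment at a single point.

The ingredients are classical. Bounding a supremum through high powers and a dimension count is a device used by Barvinok \cite{B02,B12}. Its combination with determinant-maximizing (Fekete) points is standard in the theory of polynomial norming sets \cite{BBCL,AP}, and Dartois and McKenna \cite{DM} use a related moment method for norms of random tensors. The one-point estimate is Bernstein's, and the lower envelopes used for general losses go back to Wald \cite{Wald}. Our contribution is to apply the device to the \emph{ratio} of fluctuation to risk.

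This has two advantages. First, division by a nonrandom function does not change the dimension of a space, so all distances from $\bT_0$ are treated at once and no peeling is needed. Second, the argument uses only the degree and the number of variables of the model. Identifiability, incoherence and the local geometry of low-rank tensors play no part.

Section \ref{prep} fixes the model and the conventions. Section \ref{theory} states the results, and Section \ref{disc} comments on their scope. All proofs are in the Appendix.

\section{Preparations}\label{prep}

\subsection{Notation and the Multilayer Model}

Tensors have dimension $n_1\times\cdots\times n_d$. We write $i=(i_1,\ldots,i_d)$ for a cell, $n=n_1\cdots n_d$ for the number of cells, and $\|\cdot\|$ for the Euclidean norm. In the model of \cite{BQS}, a tensor $\bT$ has entries
\[
\theta_i=\sum_{j=1}^r\prod_{k=1}^d\bigl(p^k_{i_kj}+q^k_{i_kj}\bigr),
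\]
where $q^k_{i_kj}$ depends on $i_k$ only through its membership in one of $m_k$ given subgroups. All factors are bounded by a constant $c_0$. They form a vector $\bx\in[-c_0,c_0]^\gamma$, where
\[
\gamma=r\sum_{k=1}^d(n_k+m_k),
\]
and each $\theta_i$ is a polynomial of degree $d$ in $\bx$. The parameter space $\cS$ is the compact set of these tensors, or any closed subset of it, and contains $\bT_0$. Let $M>0$ be a bound for $|\theta_i-\theta_{0,i}|$ over all $i$ and all $\bT\in\cS$. One can always take $M=2r(2c_0)^d$.

\subsection{Sampling and Estimation}

The risk in \cite{BQS} is an unweighted average over all cells, and the sampling scheme is left implicit. We adopt the scheme that matches this risk. The sample $\Omega$ consists of $N=|\Omega|$ cells drawn uniformly, either with or without replacement. Given the cells, the responses are independent, and a response at cell $i$ has the law of $y_i$. Entries missing independently with a common probability are covered by conditioning on $N$.

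Let $z=(i,y)$ denote one observation. For a function $f(z)$, we write $\E f$ for its expectation and $\bar f$ for its sample average. Given a loss $l(\theta,y)$, define
\[
\Delta_{\bT}(z)=l(\theta_i,y)-l(\theta_{0,i},y),\qquad K(\bT)=\E\Delta_{\bT},\qquad \rho(\bT,\bT_0)=K(\bT)^{1/2}.
\]
As in \cite{BQS}, the true parameter is unique, meaning that $K(\bT)>0$ for $\bT\ne\bT_0$. Put $\cS_\eta=\{\bT\in\cS:K(\bT)\ge\eta^2\}$.

The criterion is $L(\bT)=\sum_{i\in\Omega}l(\theta_i,y_i)+\lambda J(\bT)$, where $\lambda\ge0$ may depend on $N$, the penalty $J$ is nonnegative, and $J_0=J(\bT_0)$ is finite. The estimator $\hT\in\cS$ satisfies
\begin{equation}\label{approx}
L(\hT)\le\inf_{\cS}L+\tau_N .
\end{equation}
It is assumed in \cite{BQS} that $\tau_N\to0$; we need only $\tau=\sup_N\tau_N<\infty$. Comparing $\hT$ with $\bT_0$ gives
\begin{equation}\label{basic}
N\bar\Delta_{\hT}\le\lambda J_0+\tau,
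\end{equation}
and this is the only property of the estimator that we use.

\section{Theoretical Properties}\label{theory}

\subsection{A Bound by Dimension Counting}

The first lemma is the defining property of Fekete points, or equivalently of an Auerbach basis.

\begin{lemma}\label{nodes}
Let $\mathcal V$ be a $D$-dimensional space of continuous real functions on a compact set $T$. There are $t_1,\ldots,t_D\in T$ such that $\sup_T|h|\le\sum_{j=1}^D|h(t_j)|$ for all $h\in\mathcal V$.
\end{lemma}

The second is a moment form of Bernstein's inequality for a single function.

\begin{lemma}\label{moment}
Suppose that $\mu=\E f>0$ and that, for some $B>0$,
\begin{equation}\label{bern}
\E\bigl(f^2e^{|f|/B}\bigr)\le B\,\E f .
\end{equation}
Then $\E\,|2(\bar f-\mu)/\mu|^s\le2e^{-s/2}$ for $1\le s\le N\mu/(4B)$.
\end{lemma}

Together they give the following bound. For the $L_2$-loss we will simply take $T=\cS_\eta$ and $f_{\bT}=\Delta_{\bT}$.

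\begin{proposition}\label{key}
Let $\eta>0$ satisfy $N\eta^2\ge4(\lambda J_0+\tau)$, and let $T\subseteq\cS_\eta$ be compact. Let $f_{\bT}(z)$ be a polynomial of degree at most two in the entries of $\bT$, whose coefficients are integrable functions of $z$. Suppose that, for every $\bT\in T$, the function $f_{\bT}$ satisfies \eqref{bern} and
\begin{equation}\label{minor}
f_{\bT}\le\Delta_{\bT},\qquad \E f_{\bT}\ge K(\bT)/2 .
\end{equation}
Then
\[
P(\hT\in T)\le3\,(9d)^\gamma\exp\{-N\eta^2/(32B)\}.
\]
\end{proposition}

\subsection{Consistency under the $L_2$-Loss}

Let $l(\theta,y)=(y-\theta)^2$ and $y_i=\theta_{0,i}+\xi_i$. The errors are independent copies of a centered variable $\xi$ whose moment generating function is finite near zero. In this case $K(\bT)=\|\bT-\bT_0\|^2/n$. Put $H=M+2|\xi|$ and fix $B$ such that
\begin{equation}\label{defB}
\E\bigl(H^2e^{MH/B}\bigr)\le B .
\end{equation}
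This holds for all large $B$, because the left side tends to $\E H^2$. The choice depends only on $M$ and the law of $\xi$.

\begin{theorem}\label{l2}
Let $\hT$ satisfy \eqref{approx}, and set
\[
\varepsilon_N^2=\frac{64B\gamma\log(9d)+4(M^2J_0+\tau)}{N}.
\]
For every $N$ and every $\eta\ge\max(\varepsilon_N,\lambda^{1/2})$,
\[
P\{\rho(\hT,\bT_0)\ge\eta\}\le3\exp\{-N\eta^2/(64B)\}.
\]
\end{theorem}

Taking $\eta=\max(\varepsilon_N,\lambda^{1/2})$ gives Theorem 4.1 of \cite{BQS}. The factor $7$ becomes $3$, and the constant $c=1/(64B)$ is positive and independent of $n_1,\ldots,n_d$. For the ridge penalty of \cite{BQS} we have $J_0\le2c_0^2\gamma$, so $\varepsilon_N^2$ is of order $\gamma/N$. The theorem is therefore informative for a growing tensor with almost all entries missing. Example 1 in the Appendix shows that the order $\gamma/N$ cannot be improved in general.

\subsection{Consistency under General Losses}

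We now fix the model, so that constants may depend on the dimensions, as they do in \cite{BQS}. The loss is taken to be continuous in $\theta$. A nonnegative variable $G$ is said to have an exponential moment if $\E e^{tG}<\infty$ for some $t>0$. The next two conditions are Assumptions 4.2 and 4.3 of \cite{BQS}.

\begin{assumption}\label{lip}
For all $\bT\in\cS$, $|\Delta_{\bT}(z)|\le g(y)\|\bT-\bT_0\|$, where $g(y)$ has an exponential moment.
\end{assumption}

\begin{assumption}\label{curv}
There are $c_3,\delta>0$ and $\beta\in[0,1)$ such that $\rho(\bT,\bT_0)\ge c_3\|\bT-\bT_0\|^{1/(1+\beta)}$ for all $\bT\in\cS$ with $\|\bT-\bT_0\|\le\delta$.
\end{assumption}

Theorem 4.2 of \cite{BQS} also places the loss difference in a Sobolev space $W_p^\alpha$, $p>2$, over a cube of tensors. Since each loss involves a single entry, this is a condition on functions of one variable. The statement leaves open whether that variable is the parameter or the response, so we treat both readings. We also treat the infinitely smooth case mentioned after that theorem, taking smoothness in the parameter; three derivatives suffice.

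\begin{assumption}\label{sob}
The entries of all $\bT\in\cS$ lie in $[a,b]$, and one of the following holds, where $1/p<\alpha<\infty$.
\begin{enumerate}
\item[(a)] The $W_p^\alpha[a,b]$-norm of $\theta\mapsto l(\theta,y)-l(\theta_{0,i},y)$ is at most $G(z)$, where $\E G<\infty$.
\item[(b)] The responses lie in a compact interval $I$, and the functions $y\mapsto\Delta_{\bT}(i,y)$ are continuous and form a bounded subset of $W_p^\alpha(I)$.
\item[(c)] The first three $\theta$-derivatives of $l$ are bounded on $[a,b]$ by $G(z)$, where $G$ has an exponential moment.
\end{enumerate}
\end{assumption}

Continuity, the control of the norms and the inequality $\alpha>1/p$ are not written in the statement in \cite{BQS}. Its proof relies on a uniform norm bound for the entropy estimate and on $\alpha>1/p$ for the sup-norm interpolation. It also applies Assumption \ref{curv} outside the $\delta$-ball, a step which continuity justifies. Example 2 in the Appendix shows that the conclusion is false for $\alpha\le1/p$.

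\begin{theorem}\label{general}
Let $\hT$ satisfy \eqref{approx}, and let Assumptions \ref{lip}--\ref{sob} hold. There are $A,c>0$, independent of $N$ and $\lambda$, such that
\[
P\{\rho(\hT,\bT_0)\ge\eta\}\le3\exp(-cN\eta^2)
\]
for every $\eta\ge\max(\varepsilon_N,\lambda^{1/2})$, where
\[
\varepsilon_N=
\begin{cases}
A\{\log(2N)/N\}^{1/2}&\text{in case (a)},\\
AN^{-\alpha/(2\alpha+2)}&\text{in case (b)},\\
AN^{-1/2}&\text{in case (c)}.
\end{cases}
\]
\end{theorem}

With $\omega=\alpha/\gamma$, the rate in Theorem 4.2 of \cite{BQS} is $N^{-\omega/(2\omega+1)}$ for $\omega>1/2$ and $N^{-\omega/2}$ for $\omega\le1/2$. In both ranges the exponent is at most
\[
\frac{\omega}{2\omega+1}=\frac{\alpha}{2\alpha+\gamma}\le\frac{\alpha}{2\alpha+2}<\frac12 .
\]
Since Theorem \ref{general} allows any $\eta$ above its threshold, it implies that result under either reading. Case (c) gives the rate $N^{-1/2}$ stated there for $\omega=\infty$.

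\section{Discussion}\label{disc}

The consistency of multilayer factorization rests on one structural fact: its predictions are polynomials of degree $d$ in $\gamma$ variables. Theorem \ref{l2} therefore holds unchanged for any model with this property, including Tucker and tensor-train models with their own degrees and parameter counts. If the loss is averaged in $L$ rather than summed, $\lambda$ becomes $N\lambda$ in \eqref{basic}. Both theorems then hold with $(8J_0\lambda)^{1/2}$ in place of $\lambda^{1/2}$ and $2\tau$ in place of $\tau$.

As in \cite{BQS}, the results concern estimators that satisfy \eqref{approx}. Whether a particular algorithm attains this condition is a separate question, which we have not addressed.

\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\section*{Appendix}

\subsection*{Proof of Lemma \ref{nodes}}

Take a basis $h_1,\ldots,h_D$ of $\mathcal V$ and put $\mathbf v(t)=(h_1(t),\ldots,h_D(t))'$. By linear independence, these vectors span $\mathbb R^D$. Choose $t_1,\ldots,t_D$ to maximize $|\det(\mathbf v(t_1),\ldots,\mathbf v(t_D))|$; the maximum is positive. For any $t$, Cramer's rule and maximality give $\mathbf v(t)=\sum_ja_j\mathbf v(t_j)$ with $|a_j|\le1$. Hence $h(t)=\sum_ja_jh(t_j)$ for every $h\in\mathcal V$. \hfill$\square$

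\subsection*{Proof of Lemma \ref{moment}}

For $|t|\le1/B$, the inequality $e^x\le1+x+x^2e^{|x|}/2$ and \eqref{bern} give $\E e^{tf}\le\exp(t\mu+t^2B\mu/2)$. With $a_i=\E e^{tf(i,y_i)}$ for each fixed cell $i$,
\[
\E e^{tN\bar f}=\E\prod_{i\in\Omega}a_i\le\Bigl(\frac1n\sum_ia_i\Bigr)^N\le\exp(Nt\mu+Nt^2B\mu/2).
\]
The first inequality is an equality under sampling with replacement. Without replacement it is Maclaurin's inequality \cite[Theorem 52]{HLP}: the average of the products of $N$ out of $n$ positive numbers is at most the $N$th power of their mean. (This comparison of the two schemes is well known; see \cite{Hoeffding,ZZ}.)

Put $W=2(\bar f-\mu)/\mu$ and take $t=\pm2s/(N\mu)$, so that $|t|\le1/(2B)$. We get $\E e^{\pm sW}\le\exp\{2s^2B/(N\mu)\}\le e^{s/2}$. Since $|W|\le e^{|W|-1}$, it follows that $\E|W|^s\le2e^{-s/2}$. \hfill$\square$

\subsection*{Proof of Proposition \ref{key}}

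For $\bT\in T$, let
\[
\mu(\bT)=\E f_{\bT}\ge\eta^2/2,\qquad W(\bT)=2\{\bar f_{\bT}-\mu(\bT)\}/\mu(\bT).
\]
If $\hT\in T$, then \eqref{basic} and \eqref{minor} give $\bar f_{\hT}\le\eta^2/4\le\mu(\hT)/2$, so $|W(\hT)|\ge1$.

Let $s=\lfloor N\eta^2/(8B)\rfloor$. We may assume $s\ge1$, since otherwise the claimed bound exceeds one. Whatever the data are, $W^s$ belongs to the nonrandom space $\mathcal V$ of functions $h/\mu^s$ on $T$, where $h$ is a polynomial of degree at most $2s$ in $\bT$. The restriction of $h$ to $T$ is determined by $h(\bT(\bx))$, a polynomial of degree at most $2ds$ in $\gamma$ variables. By counting monomials and using the binomial theorem,
\[
D=\dim\mathcal V\le\binom{\gamma+2ds}{\gamma}\le(8d)^\gamma\Bigl(1+\frac1{8d}\Bigr)^{\gamma+2ds}\le(9d)^\gamma e^{s/4}.
\]
Let $\bT_1,\ldots,\bT_D$ be the nonrandom points given by Lemma \ref{nodes}. If $\hT\in T$, then $\sum_j|W(\bT_j)|^s\ge1$. Lemma \ref{moment} applies at each point because $s\le N\mu(\bT_j)/(4B)$. By Markov's inequality,
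\[
P(\hT\in T)\le\sum_{j=1}^D\E|W(\bT_j)|^s\le2De^{-s/2}\le2(9d)^\gamma e^{-s/4}.
\]
The claim follows from $s\ge N\eta^2/(8B)-1$ and $2e^{1/4}<3$. \hfill$\square$

\subsection*{Proof of Theorem \ref{l2}}

The set $\cS_\eta$ is compact, and it is empty if $\eta>M$. We may thus assume $\lambda\le\eta^2\le M^2$, which gives $N\eta^2\ge N\varepsilon_N^2\ge4(\lambda J_0+\tau)$.

With $u_i=\theta_i-\theta_{0,i}$ we have $\Delta_{\bT}=u_i(u_i-2\xi)$, so $|\Delta_{\bT}|\le|u_i|H\le MH$. The error is independent of the cell and $n^{-1}\sum_iu_i^2=K(\bT)$, so \eqref{defB} shows that $\Delta_{\bT}$ satisfies \eqref{bern}. Apply Proposition \ref{key} with $T=\cS_\eta$ and $f_{\bT}=\Delta_{\bT}$, and note that $(9d)^\gamma\le\exp\{N\eta^2/(64B)\}$. \hfill$\square$

\subsection*{Proof of Theorem \ref{general}}

Constants in this proof do not depend on $N$, $\eta$ or $\lambda$. By Assumption \ref{lip} and dominated convergence, $K$ is continuous on $\cS$; let $K_*$ be its maximum. We have
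\begin{equation}\label{quad}
\|\bT-\bT_0\|^2\le C_1K(\bT)\qquad\text{for all }\bT\in\cS .
\end{equation}
Near $\bT_0$ this follows from Assumption \ref{curv}, since $2/(1+\beta)\le2$. Away from $\bT_0$ it follows from compactness and the positivity of $K$. As before, we may assume $\lambda\le\eta^2\le K_*$, so that $N\eta^2\ge4(\lambda J_0+\tau)$ when $A$ is large.

We will cover $\cS_\eta$ by $R$ compact subsets $T$. On each we will find a polynomial $f_{\bT}$ of degree at most two that satisfies \eqref{minor} and
\begin{equation}\label{env}
|f_{\bT}|\le F\,(\E f_{\bT})^{1/2},
\end{equation}
where $F$ is one fixed variable with an exponential moment. Then \eqref{bern} holds for any $B$ with $\E\{F^2\exp(K_*^{1/2}F/B)\}\le B$, and Proposition \ref{key} gives
\begin{equation}\label{union}
P(\hT\in\cS_\eta)\le3R\,(9d)^\gamma\exp\{-N\eta^2/(32B)\}.
\end{equation}

\emph{Cases (a) and (b).} Choose the subsets so that $\E(\max_T\Delta_{\bT}-\min_T\Delta_{\bT})\le\eta^2/2$. In case (a), Sobolev's embedding theorem bounds the H\"older constant of order $\kappa$ by a multiple of the $W_p^\alpha$-norm, for any fixed $0<\kappa<\min(1,\alpha-1/p)$. The map $\bx\mapsto\bT$ is Lipschitz, so it suffices to cut $[-c_0,c_0]^\gamma$ into closed cubes whose side is a small multiple of $\eta^{2/\kappa}$, and to intersect their images with $\cS_\eta$. Thus $R\le C\eta^{-2\gamma/\kappa}$.

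In case (b) only, we use the theorem of Birman and Solomjak \cite{BS}: if $\alpha p>1$, a bounded subset of $W_p^\alpha(I)$ is covered by at most $\exp(Cu^{-1/\alpha})$ closed sup-norm balls of radius $u$. Take $u=\eta^2/4$. For each choice of one ball per cell, let $T$ consist of the $\bT\in\cS_\eta$ for which every $\Delta_{\bT}(i,\cdot)$ lies in its chosen ball. These sets are closed by continuity in $\theta$, and $\log R\le C\eta^{-2/\alpha}$.

In both cases take $f_{\bT}$ to be the single function $f=\min_T\Delta_{\bT}$, a polynomial of degree zero. For every $\bT\in T$ we have $\E f\ge K(\bT)-\eta^2/2\ge K(\bT)/2$, which gives \eqref{minor}. Assumption \ref{lip} and \eqref{quad} then give $|f|\le g\max_T\|\bT-\bT_0\|\le g\,(2C_1\E f)^{1/2}$, which is \eqref{env}.

\emph{Case (c).} With $u_i=\theta_i-\theta_{0,i}$, Taylor's formula reads
\[
\Delta_{\bT}=u_i\,l'(\theta_{0,i},y)+u_i^2V_{\bT},\qquad V_{\bT}=\int_0^1(1-t)\,l''(\theta_{0,i}+tu_i,y)\,dt .
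\]
Here $|V_{\bT}|\le G$, and $V_{\bT}$ is $G$-Lipschitz in $\bT$. Use subsets of diameter at most $\delta_1=1/(2C_1\E G)$, so that $R\le C$, and define $f_{\bT}$ by replacing $V_{\bT}$ with its minimum over $T$. Then $0\le\Delta_{\bT}-f_{\bT}\le\delta_1G\|\bT-\bT_0\|^2$, and \eqref{quad} gives \eqref{minor}. Moreover,
\[
|f_{\bT}|\le(1+M)G\|\bT-\bT_0\|\le(1+M)G\,(2C_1\E f_{\bT})^{1/2},
\]
which is \eqref{env}.

Finally, let $\eta\ge\varepsilon_N$ with $A\ge2$. In the three cases, $\log\{R(9d)^\gamma\}$ is at most a constant times $\log(2N)$, $N^{1/(\alpha+1)}$ and $1$, respectively, while $N\eta^2$ is at least $A^2$ times the same quantity. For large $A$, the right side of \eqref{union} is therefore at most $3\exp\{-N\eta^2/(64B)\}$. \hfill$\square$

\subsection*{Two Examples}

These examples concern the form of the statements and are not used in the proofs. In both, $r=c_0=1$, $J=0$, and $\hT$ is an exact minimizer.

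\medskip
\emph{Example 1: the dependence on $\gamma$.} Let $n_1=\max_kn_k$ and $v=n/n_1$, and observe every cell once with standard normal error. Let $\theta_{0,i}=v^{-1/2}\sigma_{i_1}$, where $\sigma_1,\ldots,\sigma_{n_1}$ are independent uniform signs. The normalized sum of the $j$th slice of the data is sufficient for $\sigma_j$, and is normal with mean $\sigma_j$ and variance one. Any guess of $\sigma_j$ is therefore wrong with probability at least $\Phi(-1)>1/7$. Guess $\sigma_j$ by the sign of the sum of the $j$th slice of $\hT$. By the Cauchy--Schwarz inequality, each wrong guess contributes at least one to $\|\hT-\bT_0\|^2=N\rho^2$. Hence $\E\rho^2\ge n_1/(7N)\ge\gamma/(14dN)$ for some choice of signs. In particular, the constants in \eqref{source} cannot all be free of the dimensions.

\medskip
\emph{Example 2: failure for $0<\alpha\le1/p$.} In this range $W_p^\alpha$ contains the unbounded function $\log\log(1/|t|)$, cut off away from zero. Scaling its values and truncating gives continuous bumps with values in $[0,1]$, equal to one near any prescribed finite set, with arbitrarily small norm and support.

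Let $\bT_0=\mathbf 0$, let the responses be uniform on $[-1,1]$, and sample with replacement. For each $N$, compactness of $[-1,1]^N$ gives finitely many bumps $\psi_j(y)$, of norm at most $1$ and mean at most $1/4$, such that any $N$ responses lie in a common set $\{\psi_j=1\}$. Number all these bumps consecutively over $N$. Pair each with a bump $\phi_j(\theta)$ of norm at most $2^{-j}$, supported in $(1/\log(N+3),\,1/\log(N+2))$, so that all the $\phi_j$ have disjoint supports. Define
\[
l(\theta,y)=\theta^2\Bigl\{1-2\sum_j\phi_j(\theta)\psi_j(y)\Bigr\}.
\]
This loss is continuous and has bounded $W_p^\alpha$-norm in each variable. Since $|l|\le\theta^2$ and $K(\bT)\ge\|\bT\|^2/(2n)$, Assumptions \ref{lip} and \ref{curv} hold. For every sample, some constant tensor with entries $t>1/\log(N+3)$ has $L=-Nt^2$, while $L(\hT)\ge-N\|\hT\|^2$. Thus $\rho(\hT,\bT_0)\ge(2n)^{-1/2}/\log(N+3)$ always, and no polynomial rate is possible.

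\end{document}
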